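# An Invariant-Zero Test for State and Sparse Input Recovery by Time-Weighted $\ell_1$-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether the state and an arbitrary input of a linear system can be recovered from its output is decided one frequency at a time, by the Rosenbrock matrix. For sparse inputs with time-varying support, the known exact condition for $\ell_1$ recovery instead involves a matrix that grows with the horizon. We ask whether the zero directions of a system also govern $\ell_1$ recovery. For the standard program they do not, but they do once the time steps are weighted by binomial coefficients. We show that (1) binomial weights succeed at all long horizons whenever any time weights succeed at any horizon, (2) success is characterized exactly by a one-step condition on randomized zeros, and (3) the optimal nullspace constant lies between $\zeta$ and $(1+2\sqrt d)^2\zeta$. Here $\zeta$ is the largest nullspace constant of the zero directions over all complex frequencies, and $d$ is the number of unmeasured states. Linear growth in $d$ is unavoidable. We also obtain a sharp sparsity threshold for random square systems.

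## I. INTRODUCTION

Invariant zeros describe the ways in which an input can hide from an output. If an exponential input $z^ku$ produces no output from a suitable initial state, then $u$ is called a zero direction at the frequency $z$. Classical theory shows that these exponentials are all one needs to examine, and reduces unknown-input estimation to rank tests on the Rosenbrock matrix.

In sparse recovery, the role of a rank test is played by the nullspace property. Basis pursuit succeeds exactly when no nonzero kernel vector has half or more of its $\ell_1$ mass on an admissible support [1]. This suggests a test for dynamical systems: check that the zero directions have the nullspace property at every frequency. However, a sum of exponentials with well-spread directions can be sparse, with a support that moves in time, so it is unclear whether this test guarantees anything.

The $\ell_1$ program for joint state and input recovery is due to Sefati, Cowan and Vidal [2]. The closest work to ours is that of Poe, Mallada and Vidal [3]. They characterize its success at a fixed horizon and give two horizon-free conditions, one necessary and one sufficient. Their later paper [4] gives Rosenbrock-type conditions for uniqueness of sparse inputs, which do not address the convex relaxation. Anguluri, Sankar and Kosut [5] give a sufficient frequency-domain incoherence condition for the group LASSO when the support is constant in time. See [6] for a survey. Weighting blocks of coordinates is a known device for sparsity in levels [7], but to our knowledge the best time weights for a dynamical system have not been determined.

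We study the recovery of $x_0$ and sparse $U_N=(u_0,\dots,u_{N-1})$ from $Y_N=(y_0,\dots,y_N)$ for the system $\Sigma=(A,\Psi,C)$ given by

$$x_{k+1}=Ax_k+\Psi u_k,\qquad y_k=Cx_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m,\ y_k\in\mathbb R^p .$$

Our contributions are:

1. A proof that the weights $\binom{N-1}{k}$ are asymptotically optimal for every system and sparsity pattern (Theorem 1).
2. A horizon-free necessary and sufficient condition for recovery with time weights (Theorem 2).
3. A proof that the frequency-wise test is necessary, and is sufficient up to a factor $O(\dim\ker C)$ (Theorem 3), with cases in which it is exact.
4. Examples showing that this order is optimal and that constant or geometric weights admit no such guarantee, and a sharp threshold for random square systems.

## II. PRELIMINARIES

### A. Notation

Indices start at $0$. We write $|\cdot|$ for a Hilbert space norm, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $w*v$ for the convolution of finite sequences. A real function $g$ on a vector space is *homogeneous* if it is continuous and $g(tx)=tg(x)$ for all $t\ge0$. A maximum over the empty set is $0$.

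### B. The Generalized Nullspace Property

Fix a nonempty family $\Delta$ of subsets of $\{0,\dots,m-1\}$ that is closed under taking subsets. The main example is $\Delta_s=\{S:|S|\le s\}$. For $u\in\mathbb C^m$ and a real or complex subspace $\mathcal U$, put

$$\|u\|_\Delta=\max_{S\in\Delta}\|u_S\|_1,\qquad \operatorname{nsc}(\mathcal U,\Delta)=\max_{u\in\mathcal U\setminus\{0\}}\frac{\|u\|_\Delta}{\|u\|_1}.$$

The nullspace constant of a matrix is that of its kernel. By [1, Theorem 2], basis pursuit with a real matrix $\Theta$ uniquely recovers every vector with support in $\Delta$ if and only if $\operatorname{nsc}(\Theta,\Delta)<1/2$.

### C. Linear Dynamical Systems with Sparse Inputs

**Throughout, $(A,C)$ is observable**, as joint recovery requires, and $d=\dim\ker C$. Write $Y_N=\mathcal O_Nx_0+\Gamma_NU_N$, and let $P_N^\perp$ be the orthogonal projection onto $(\operatorname{im}\mathcal O_N)^\perp$. For positive weights $w=(w_0,\dots,w_{N-1})$, consider

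$$\min_{x_0,U_N}\ \sum_k w_k\|u_k\|_1\quad\text{s.t.}\quad Y_N=\mathcal O_Nx_0+\Gamma_NU_N. \tag{$D_w$}$$

Constant weights give the program $(D_1)$ of [2], [3]. We call $\Sigma$ *jointly recoverable with $(D_w)$* if every pair $(x_0,U_N)$ with $\operatorname{supp}u_k\in\Delta$ for all $k$ is the unique minimizer for its own output.

**Definition 1.** A *nulling step* is a triple $\tau=(x,u,x^+)$ with $x,x^+\in\ker C$ and $x^+=Ax+\Psi u$. A *nulling path* is a sequence of nulling steps of the form $\tau_k=(x_k,u_k,x_{k+1})$.

The inputs of nulling paths of length $N$ form $\ker P_N^\perp\Gamma_N$. Define

$$\nu(w)=\max_{0\ne U_N\in\ker P_N^\perp\Gamma_N}\frac{\sum_kw_k\|u_k\|_\Delta}{\sum_kw_k\|u_k\|_1},\qquad \nu^*=\inf_{N,\,w}\nu(w).$$

The following is [3, Theorem 2] with weights inserted.

**Proposition 1.** *$\Sigma$ is jointly recoverable with $(D_w)$ if and only if $\ker\mathcal O_N=0$ and $\nu(w)<1/2$.*

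*Proof.* Eliminate $x_0$ by applying $P_N^\perp$, and use $w_ku_k$ as variables. The result is basis pursuit for a matrix with nullspace constant $\nu(w)$. Given the input, $x_0$ is determined exactly when $\ker\mathcal O_N=0$. ∎

The horizon-free conditions of [3] come from the bounds

$$\operatorname{nsc}(C\Psi,\Delta)\le\nu(1,\dots,1)\le\operatorname{nsc}(P_1^\perp\Gamma_1,\Delta). \tag{1}$$

## III. NECESSARY AND SUFFICIENT CONDITIONS FOR RECOVERY WITH TIME WEIGHTS

We first identify optimal weights, and then compute the constant they achieve. Time invariance gives the starting point.

**Lemma 1.** *For positive finite sequences $w$ and $v$, $\nu(w*v)\le\nu(w)$.*

*Proof.* Each window of a nulling path is a nulling path, so

$$\sum_iw_i\|u_{i+j}\|_\Delta\le\nu(w)\sum_iw_i\|u_{i+j}\|_1 .$$

Multiply by $v_j$ and sum over $j$. ∎

Let $b^N_k=\binom{N-1}{k}$ for $0\le k<N$. We show that $b^N$ is nearly a positive combination of shifts of any given $w$. The calculation is borrowed from the proof of Pólya's theorem on positive polynomials [8].

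**Theorem 1 (Optimality of Binomial Weights).** *The sequence $\nu(b^N)$ is nonincreasing and converges to $\nu^*$. Moreover, for every fixed $w$,*

$$\nu(b^N)\le\big(1+O(1/N)\big)\,\nu(w),$$

*with an implied constant depending only on $w$.*

*Proof.* Monotonicity follows from Lemma 1, since $b^{N+1}=b^N*(1,1)$. Let $w$ have length $\ell+1$ and let $M=N-1>\ell$. Set

$$q(\theta)=\sum_{i=0}^{\ell}w_i\theta^i(1-\theta)^{\ell-i},\qquad v_j=\frac{\binom{M-\ell}{j}}{q(j/M)}\quad(0\le j\le M-\ell).$$

The polynomial $q$ is positive on $[0,1]$, so $1/q$ is Lipschitz there. With $\theta=k/M$ and $(a)_i$ the falling factorial,

$$\binom{M-\ell}{k-i}\Big/\binom Mk=\frac{(k)_i\,(M-k)_{\ell-i}}{(M)_\ell}=\theta^i(1-\theta)^{\ell-i}+O(1/M),$$

uniformly in $0\le k\le M$ and $0\le i\le\ell$. Hence $(w*v)_k=b^N_k(1+O(1/M))$ uniformly in $k$. It follows that $\nu(b^N)\le(1+O(1/N))\nu(w*v)$, and Lemma 1 gives the bound. Letting $N\to\infty$ and taking the infimum over $w$ gives the limit. ∎

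Binomial weights have a large dynamic range, but this range need not grow with the record. If $\nu(b^L)<1/2$, then by Lemma 1 the same holds for $2^{1-L}b^L*(1,\dots,1)$. These weights equal $1$ except in the first and last $L-1$ steps. Thus a fixed taper at both ends of $(D_1)$ suffices at all long horizons.

To compute $\nu^*$, we relax the relation $x^+=zx$ that defines a zero to a relation between distributions.

**Definition 2.** A *zero ensemble of radius $r\in[0,\infty)$* is a bounded random nulling step $\tau=(x,u,x^+)$, not almost surely zero, such that

$$\mathbb E\,g(x^+)=r\,\mathbb E\,g(x)\quad\text{for every homogeneous }g\text{ on }\ker C. \tag{2}$$

For radius $r=\infty$, condition (2) is replaced by $x=0$ almost surely.

Radius $0$ means that $x^+=0$ almost surely. Like an ordinary zero, an ensemble generates paths of any length.

**Lemma 2.** *Let $\tau$ be a zero ensemble of radius $r<\infty$. For each $L\ge1$ there is a finite measure on nulling paths of length $L$ such that, for every homogeneous $f$,*

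$$\int f(\tau_k)=r^k\,\mathbb Ef(\tau),\qquad 0\le k<L. \tag{3}$$

*Proof.* Define the *directional law* of a random vector $\xi$ as the law of $\xi/|\xi|$ weighted by $|\xi|$. Let $\lambda$ be the directional law of $x$. By (2), that of $x^+$ is $r\lambda$.

Take the law of $\tau/|x|$ weighted by $|x|$, and condition on its initial state. This gives probability measures $\kappa_\xi$ on nulling steps starting at the unit vector $\xi$, with

$$\mathbb E[f(\tau);\,x\ne0]=\iint f\,d\kappa_\xi\,d\lambda(\xi).$$

For $L=1$, use the law of $\tau$. Given the measure for length $L$, its final state $x_L$ has directional law $r^L\lambda$, by (3). If $x_L=0$, append the zero step. Otherwise append $|x_L|$ times a step drawn from $\kappa_{x_L/|x_L|}$. The integral of $f$ over the new step is then $r^L\mathbb E[f(\tau);x\ne0]$.

Now add to this measure the law of the path $(0,\dots,0,r^L\tau)$ restricted to $\{x=0\}$. This supplies the missing term and does not change the integrals for $k<L$. ∎

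**Lemma 3.** *Every zero ensemble satisfies $\mathbb E\|u\|_1>0$ and $\mathbb E\|u\|_\Delta\le\nu^*\,\mathbb E\|u\|_1$.*

*Proof.* Suppose $r<\infty$. If $u=0$ almost surely, then almost every path of Lemma 2 with $L=n$ has zero input and zero output. Observability forces $\tau_0=0$, so $\mathbb E|\tau|=0$, a contradiction. Next, integrating the inequality that defines $\nu(w)$ and using (3) gives

$$\Big(\sum_kw_kr^k\Big)\big(\mathbb E\|u\|_\Delta-\nu(w)\,\mathbb E\|u\|_1\big)\le0$$

for every $w$.

If $r=\infty$, then $\tau=(0,u,\Psi u)$, so $u$ is not almost surely zero. The inequality follows by using the paths $(0,\dots,0,\tau)$. ∎

The converse rests on one feature of binomial weights: their growth rate passes slowly through all values from $\infty$ to $0$. We extract an ensemble by a weighted form of the Krylov–Bogolyubov averaging argument.

**Theorem 2 (Recoverability with Time Weights).** *We have*

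$$\nu^*=\max_{\text{zero ensembles}}\ \frac{\mathbb E\|u\|_\Delta}{\mathbb E\|u\|_1}. \tag{4}$$

*Consequently, the following are equivalent:*

1. *$\Sigma$ is jointly recoverable with $(D_w)$ for some horizon and some weights.*
2. *$\Sigma$ is jointly recoverable with binomial weights at every sufficiently long horizon.*
3. *Every zero ensemble satisfies $\mathbb E\|u\|_\Delta<\frac12\mathbb E\|u\|_1$.*

*Proof.* By Lemma 3, it suffices for (4) to assume $\nu^*>0$ and find an ensemble attaining it. For $N\ge2$, write $b=b^N$ and $\theta_k=k/(N-1)$. Choose a nulling path attaining $\nu(b)$, scaled so that $\sum_kb_k|\tau_k|=1$. Then

$$\mu_N=\sum_{k:\,\tau_k\ne0}b_k|\tau_k|\ \delta_{(\theta_k,\ \tau_k/|\tau_k|)}$$

is a probability measure on the product of $[0,1]$ with the unit sphere of nulling steps. This space is compact, so a subsequence converges weakly to some $\mu$. By Theorem 1,

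$$\int\big(\|u\|_\Delta-\nu^*\|u\|_1\big)\,d\mu=0. \tag{5}$$

We have $(1-\theta_k)b_k=\theta_{k+1}b_{k+1}$, with $\theta_0=0$ and $\theta_{N-1}=1$. Hence, for continuous $\varphi$ and homogeneous $g$,

$$\int\varphi(\theta)\big[(1-\theta)g(x^+)-\theta g(x)\big]d\mu_N=\sum_{k=0}^{N-2}\big[\varphi(\theta_k)-\varphi(\theta_{k+1})\big](1-\theta_k)\,b_k\,g(x_{k+1}).$$

The right side tends to $0$, because $\varphi$ is uniformly continuous and $|g(x_{k+1})|$ is at most a constant times $|\tau_k|$. So the same integral against $\mu$ vanishes.

Let $\mu_\theta$ be the conditional law of the step given $\theta$. Let $g$ range over a countable family that is uniformly dense on the unit sphere of $\ker C$. We find that, for $\mu$-almost every $\theta$,

$$(1-\theta)\int g(x^+)\,d\mu_\theta=\theta\int g(x)\,d\mu_\theta\quad\text{for all homogeneous }g.$$

Thus $\mu_\theta$ is the law of a zero ensemble of radius $\theta/(1-\theta)\in[0,\infty]$. By Lemma 3, the integrand in (5) has nonpositive mean under $\mu_\theta$. By (5), this mean is zero for almost every $\theta$, which proves (4).

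Each of the three statements is now equivalent to $\nu^*<1/2$, by Proposition 1, Theorem 1 and (4). Here we use that $\ker\mathcal O_N=0$ for $N\ge n-1$. ∎

## IV. INTERPRETABLE CONDITIONS IN TERMS OF ZERO DIRECTIONS

We now compare zero ensembles with ordinary zeros. For $z\in\mathbb C$, the space of zero directions is

$$\mathcal K(z)=\{u\in\mathbb C^m:\ \exists x\in\mathbb C^n,\ zx=Ax+\Psi u,\ Cx=0\}.$$

When $z$ is not an eigenvalue of $A$, this is the kernel of the transfer matrix $C(zI-A)^{-1}\Psi$. Let $\mathcal K(\infty)$ be the complex kernel of $C\Psi$, and define

$$\zeta=\sup_{z\in\mathbb C\cup\{\infty\}}\operatorname{nsc}(\mathcal K(z),\Delta).$$

This quantity involves neither a horizon nor a sequence of supports.

### A. A Necessary Condition

**Proposition 2.** *$\zeta\le\nu^*$. Hence recovery with any time weights requires $\zeta<1/2$.*

*Proof.* Take $0\ne u\in\mathcal K(z)$. Let $\sigma$ be the corresponding complex step $(x,u,zx)$, or $(0,u,\Psi u)$ if $z=\infty$. For $\vartheta$ uniform on $[0,2\pi]$, the step $\operatorname{Re}(e^{i\vartheta}\sigma)$ is a zero ensemble of radius $|z|$. For every index set $S$,

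$$\mathbb E\|\operatorname{Re}(e^{i\vartheta}u_S)\|_1=\tfrac2\pi\|u_S\|_1 .$$

Lemma 3 therefore gives $\|u\|_\Delta\le\nu^*\|u\|_1$. ∎

The lower bound in (1) is the case $z=\infty$. Every other frequency gives a further necessary condition, which applies to $(D_1)$ as well.

### B. A Sufficient Condition

Boyd and Doyle [9] bound the $\ell_1$ norm of the impulse response of a stable scalar system of order $d$ by $2d+1$ times its $H_\infty$ norm. We use their idea of exploiting a Hankel operator of finite rank.

Our estimate must compare two non-Euclidean seminorms with no loss in $m$. We therefore fit a Hilbert norm to the given path, using the change-of-density device familiar from the study of subspaces of $L_1$.

**Lemma 4.** *Suppose $\operatorname{nsc}(\mathcal K(z),\Delta)\le\gamma$ for all $|z|=1$. Then every finitely supported nulling path $(\tau_k)_{k\in\mathbb Z}$ satisfies*

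$$\sum_k\|u_k\|_\Delta\le(1+2\sqrt d)^2\,\gamma\sum_k\|u_k\|_1 .$$

*Proof.* For a step $\sigma$, let $\|\sigma\|_1$ and $\|\sigma\|_\Delta$ refer to its input component. Let $J=\{k:\tau_k\neq0\}$, which we may assume nonempty, and choose numbers $a_k>\|u_k\|_1$ for $k\in J$. It suffices to prove the bound with $\sum a_k$ in place of $\sum\|u_k\|_1$. By scaling, assume $\sum a_k=1$.

*Step 1: A Hilbert norm.* Let $\mathcal G$ be the complex span of the $\tau_k$. Give it the quotient Hilbert norm induced by the surjection

$$Q:\mathbb C^J\to\mathcal G,\qquad Qc=\sum_kc_k\tau_k/\sqrt{a_k},$$

so that $QQ^*=I$. Since $\|Qc\|_1\le\sum|c_k|\sqrt{a_k}\le|c|$,

$$\|\sigma\|_1\le|\sigma|\qquad(\sigma\in\mathcal G). \tag{6}$$

For any linear map $T$ from $\mathcal G$ to a Hilbert space, Cauchy–Schwarz gives

$$\sum_k|T\tau_k|\le\Big(\sum_{k\in J}|T\tau_k|^2/a_k\Big)^{1/2}=\|TQ\|_F=\|T\|_F. \tag{7}$$

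*Step 2: A convolution formula.* Let $\mathcal B\subseteq\ell_2(\mathbb Z;\mathcal G)$ be the closed subspace of complex nulling paths. Call $\eta$ a *test functional* if $\eta(x,u,x^+)=\sum_{i\in S}c_iu_i$ with $S\in\Delta$ and all $|c_i|\le1$. Then $\|\sigma\|_\Delta=\max_\eta|\eta(\sigma)|$.

For $(\sigma_k)\in\mathcal B$, the Fourier transform $\hat\sigma(z)=\sum_k\sigma_kz^{-k}$ is, for almost every $|z|=1$, a step in $\mathcal G$ with $x^+=zx$. Its input lies in $\mathcal K(z)$, so $|\eta(\hat\sigma(z))|\le\gamma|\hat\sigma(z)|$ by (6). Parseval's identity gives

$$\sum_k|\eta(\sigma_k)|^2\le\gamma^2\sum_k|\sigma_k|^2\qquad\text{for all }(\sigma_k)\in\mathcal B. \tag{8}$$

The orthogonal projection $\Pi$ onto $\mathcal B$ commutes with shifts, so it is convolution with linear maps $\Pi_j:\mathcal G\to\mathcal G$. It fixes the given path, so $\tau_k=\sum_j\Pi_j\tau_{k-j}$. Therefore

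$$\sum_k\|u_k\|_\Delta\le\sum_{j\in\mathbb Z}t_j,\qquad t_j:=\sum_k\|\Pi_j\tau_k\|_\Delta. \tag{9}$$

*Step 3: A Hankel operator of rank at most $d$.* Let $H$ take a sequence supported on negative times, apply $\Pi$, and restrict the result to nonnegative times. Let $\mathcal B_+$ be the space of square-summable $\mathcal G$-valued nulling paths on nonnegative times. Let $\mathcal B_0\subseteq\mathcal B_+$ consist of those with initial state $0$, and put $\mathcal M=\mathcal B_+\cap\mathcal B_0^\perp$. We record three facts.

- $\dim\mathcal M\le d$, because an element of $\mathcal M$ is determined by its initial state.
- $\mathcal M$ is invariant under the left shift, because the left shift preserves $\mathcal B_+$ and its adjoint preserves $\mathcal B_0$.
- $\operatorname{im}H\subseteq\mathcal M$. Indeed, an element of $\mathcal B_0$ extended by zero is fixed by $\Pi$, and is orthogonal to every sequence supported on negative times.

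Let $R$ be the orthogonal projection onto $(\ker H)^\perp$, which has rank at most $d$. For $l\ge1$, let $\iota_l$ place an element of $\mathcal G$ at time $-l$, and put $\beta_l=\|R\iota_l\|_F$. Then $\sum_l\beta_l^2=\operatorname{rank}R\le d$.

Let $\chi$ be the characteristic polynomial of the left shift on $\mathcal M$. The square-summable scalar solutions of the recurrence defined by $\chi$ form a space of dimension at most $d$. Let $P$ be the orthogonal projection onto this space, and put $\alpha_i=|Pe_i|$, where $e_i$ is the unit sequence at time $i\ge0$. Then $\sum_i\alpha_i^2\le d$.

*Step 4: Nonzero lags.* Fix $\sigma\in\mathcal G$, $l\ge1$ and a test functional $\eta$. The scalar sequence $f_i=\eta(\Pi_{i+l}\sigma)$, $i\ge0$, is obtained by applying $\eta$ entrywise to $H\iota_l\sigma=HR\iota_l\sigma\in\mathcal M$.

By Cayley–Hamilton, $f=Pf$. Applying (8) to $\Pi R\iota_l\sigma$ gives $|f|\le\gamma|R\iota_l\sigma|$. Hence

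$$|f_i|=|\langle f,Pe_i\rangle|\le\gamma\,\alpha_i\,|R\iota_l\sigma| .$$

The right side does not depend on $\eta$, so it also bounds $\|\Pi_{i+l}\sigma\|_\Delta$. This is what allows the support to vary in time. Taking $\sigma=\tau_k$ and summing with (7) yields $t_{i+l}\le\gamma\alpha_i\beta_l$.

Every $j\ge1$ is $(l-1)+l$ or $l+l$ for some $l\ge1$. By Cauchy–Schwarz,

$$\sum_{j\ge1}t_j\le\gamma\sum_{l\ge1}(\alpha_{l-1}+\alpha_l)\beta_l\le2d\gamma .$$

Reversing time and exchanging the roles of $x$ and $x^+$ gives the same bound for $j\le-1$.

*Step 5: Lag zero.* Let $\mathcal G_0$ consist of the steps in $\mathcal G$ with $x=x^+=0$. Let $T$ be the orthogonal projection onto $\mathcal G_0^\perp$, which has rank at most $2d$.

A step in $\mathcal G_0$, surrounded by zeros, is a nulling path. It is therefore fixed by $\Pi_0$, and its input lies in $\mathcal K(1)$. By (6) and (8),

$$\|\Pi_0\sigma\|_\Delta\le\|\sigma-T\sigma\|_\Delta+\|\Pi_0T\sigma\|_\Delta\le\gamma\big(\|\sigma\|_1+|T\sigma|\big)+\gamma|T\sigma| .$$

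With (7), this gives $t_0\le\gamma(1+2\sqrt{2d})$. The sum in (9) is thus at most $\gamma(1+2\sqrt{2d}+4d)\le\gamma(1+2\sqrt d)^2$. ∎

A nulling path need not extend to a finitely supported one. To apply the lemma, we close its ends using weak auxiliary inputs.

**Theorem 3 (Invariant-Zero Test).** *For every observable system and every $\Delta$,*

$$\zeta\le\nu^*\le(1+2\sqrt d)^2\,\zeta .$$

*In particular, if $\zeta<\frac12(1+2\sqrt d)^{-2}$, then $\Sigma$ is jointly recoverable with binomial weights at every sufficiently long horizon.*

*Proof.* The lower bound is Proposition 2. For the upper bound, assume $\nu^*>0$ and take an ensemble attaining (4). If its radius $r$ is $0$ or $\infty$, then $u\in\mathcal K(r)$ almost surely, so $\nu^*\le\zeta$.

Otherwise replace $(A,\Psi)$ by $(A/r,\Psi/r)$ and $x^+$ by $x^+/r$. This preserves observability, $\zeta$ and the ratio of the ensemble, so we may assume $r=1$.

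For $\varepsilon>0$, let $\Sigma_\varepsilon=(A,[\Psi\ \ \varepsilon I],C)$ have input $(u,v)$, with $\Delta$ still referring only to the coordinates of $u$. Let $\gamma_\varepsilon$ be the supremum over $|z|=1$ of the nullspace constants of its zero directions. We claim that

$$\limsup_{\varepsilon\to0}\gamma_\varepsilon\le\zeta. \tag{10}$$

Consider solutions of $(zI-A)x=\Psi u+\varepsilon v$ and $Cx=0$, with $|z|=1$ and $\|u\|_1+\|v\|_1=1$. By observability, $zI-A$ is injective on the complex kernel of $C$. By compactness it is bounded below there, uniformly in $|z|=1$, so $x$ stays bounded. Any limit point as $\varepsilon\to0$ has $u\in\mathcal K(z)$ and $\|u\|_1\le1$, and hence $\|u\|_\Delta\le\zeta$. This proves (10).

Take a nulling path of $\Sigma$ of length $L$. Prepend a step from state $0$ with input $(0,x_0/\varepsilon)$, and append a step with input $(0,-Ax_L/\varepsilon)$. Extended by zero, this is a finitely supported nulling path of $\Sigma_\varepsilon$. Apply Lemma 4 and integrate against the measure of Lemma 2 to obtain

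$$L\,\mathbb E\|u\|_\Delta\le(1+2\sqrt d)^2\gamma_\varepsilon\Big(L\,\mathbb E\|u\|_1+\frac{\mathbb E\|x\|_1+\mathbb E\|Ax^+\|_1}{\varepsilon}\Big).$$

Divide by $L$, let $L\to\infty$, and then let $\varepsilon\to0$. ∎

### C. Tight Cases

**Proposition 3.** *If $d\le1$, then $\nu(w)=\zeta=\operatorname{nsc}(P_1^\perp\Gamma_1,\Delta)$ for every $w$.*

*Proof.* Every nulling step has $x=0$ or $x^+=zx$ for some real $z$. Hence $\operatorname{nsc}(P_1^\perp\Gamma_1,\Delta)\le\zeta\le\nu(w)$. Lemma 1, applied to $w=(1)*w$, gives $\nu(w)\le\operatorname{nsc}(P_1^\perp\Gamma_1,\Delta)$. ∎

Next suppose that $C\Psi$ is injective, so that a nulling path is determined by its initial state. The subspaces of states that start a nulling path of length $L$ decrease with $L$, and stabilize at some $\mathcal V$. Infinite nulling paths obey $x^+=Fx$ and $u=Gx$ for linear maps $F:\mathcal V\to\mathcal V$ and $G:\mathcal V\to\mathbb R^m$.

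The eigenvalues of $F$ are the invariant zeros, and $\mathcal K(z)=G\ker(zI-F)$. Put

$$\mathcal U_r=\mathbb R^m\cap\sum_{|z|=r}\mathcal K(z).$$

**Proposition 4.** *If $C\Psi$ is injective, every zero ensemble has finite radius $r$ and satisfies $u\in\mathcal U_r$ almost surely. If, in addition, distinct invariant zeros have distinct moduli, then $\nu^*=\zeta$, whatever their multiplicities.*

*Proof.* Radius $\infty$ would force $u=0$, and radius $0$ gives $u\in\mathcal K(0)$. Let $0<r<\infty$. Apply (3) with $L$ large, $k=0$, and $f$ the sum of the distances of $x$ and $x^+$ from $\mathcal V$. This shows that $x,x^+\in\mathcal V$ almost surely, so $x^+=Fx$ and $u=Gx$.

Let $\xi$ be the component of $x$ in the generalized eigenspace of an eigenvalue $z$. Iterating (2) gives

$$\mathbb E|(F/r)^k\xi|=\mathbb E|\xi|\qquad(k\ge0).$$

If $|z|<r$, the left side tends to $0$, so $\xi=0$ almost surely. If $|z|>r$ and $\xi\ne0$, or if $|z|=r$ and $F\xi\ne z\xi$, then $|(F/r)^k\xi|\to\infty$. By Fatou's lemma these events have probability zero.

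Thus $x$ is a sum of eigenvectors whose eigenvalues have modulus $r$, and $u\in\mathcal U_r$. Under the additional hypothesis each $\mathcal U_r$ lies in a single $\mathcal K(z)$, so (4) gives $\nu^*\le\zeta$. ∎

## V. ANALYTICAL VALIDATION

We use explicit systems to show that both the factor in Theorem 3 and the weights are needed. We then compute $\nu^*$ for a random model.

### A. System Generation

Let $\mathcal W$ be a $d$-dimensional space of $\mathbb R^m$-valued sequences that is invariant under the left shift $\mathsf S$. Consider the system with state $(y,\xi)\in\mathbb R^m\times\mathcal W$, output $y$, and dynamics

$$y^+=u-\xi(0),\qquad \xi^+=\mathsf S\xi .$$

It is observable, with $C\Psi=I$ and $\dim\ker C=d$. Its nulling inputs are the initial segments of sequences in $\mathcal W$. Replacing $A$ by $A+KC$ does not change the nulling steps, so the examples can also be made stable.

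### B. Sharpness of the Test

**Proposition 5.** *For every $d\ge1$ there is a system with $\Delta=\Delta_1$ such that $\zeta=1/(2d)$ and $\nu^*\ge1/2$. No decoder recovers all of its $1$-sparse inputs at any horizon.*

*Proof.* Let $m=2d$, and let $\mathcal W$ be spanned by the $d$ shifts of

$$u_k=e_{k\bmod d}+e_{d+(k\bmod d)} .$$

The shift permutes this basis cyclically. Hence the zeros are the $d$-th roots of unity, each is simple, and each zero direction has $2d$ entries of equal modulus. So $\zeta=1/(2d)$.

The displayed sequence gives $\nu(w)\ge1/2$ for every $w$. It is also the difference of two $1$-sparse inputs, which produce the same output from suitable initial states. ∎

Thus the factor in Theorem 3 is optimal to within $4+o(1)$ as $d\to\infty$.

**Proposition 6.** *For every $m\ge3$ and $\varepsilon>0$ there is a system with $d=4$ such that, for each $\Delta=\Delta_s$ with $1\le s\le m$,*

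$$\nu^*=\zeta=\frac sm,\qquad\text{but}\qquad \nu(1,c,\dots,c^{N-1})\ge\frac1{1+2\varepsilon}\quad\text{for all }c>0,\ N\ge1 .$$

*Proof.* Let $h=(1,\dots,1)/m$, and let $\mathcal W$ be spanned by

$$(h,0,0,\dots),\qquad(e_0,\varepsilon h,0,\dots),\qquad(h,h,h,\dots),\qquad(e_0-\varepsilon kh)_{k\ge0}.$$

The shift has one Jordan block at $0$ and one at $1$, and $\mathcal K(0)=\mathcal K(1)=\mathbb Ch$. Proposition 4 gives $\nu^*=\zeta=s/m$.

If $c\le2$, the second sequence has weighted ratio at least $1/(1+2\varepsilon)$. If $c>2$, use the nulling input $u_k=e_0+\varepsilon jh$, where $j=N-1-k$. It has $\|u_k\|_\Delta\ge1$ and $\|u_k\|_1=1+\varepsilon j$. The weighted mean of $j$ is that of a truncated geometric law, and is at most $1/(c-1)<1$. So the ratio is at least $1/(1+\varepsilon)$. ∎

For $\varepsilon\le1/2$, the program $(D_1)$ and all its geometrically weighted versions fail on this system at every horizon, even for $s=1$. Binomial weights succeed at long horizons for every $s<m/2$.

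The last input in the proof also shows that $\nu(w)\ge1/(1+\varepsilon N)$ for all weights of length $N$. The horizon in Theorem 3 therefore cannot be bounded in terms of $\zeta$ and the dimensions alone.

### C. Random Square Systems

As in [2], [3], let $A,\Psi,C$ be independent matrices with i.i.d. centered Gaussian entries, where $A$ may be conditioned on a bound for its spectral radius. Take $p=m<n$. When $n\ge2m$ and $s\ge1$, the two bounds in (1) are almost surely $0$ and $1$, so they give no information.

**Corollary 1.** *Let $\Delta=\Delta_s$ and $m\to\infty$, with $\log n=o(m)$ and $s/m\to\rho\in(0,1)$. Define $t>0$ by $\mathbb P(|g|>t)=\rho$, where $g$ is standard normal. Then $\nu^*\to e^{-t^2/2}$ in probability.*

*Consequently, with $\rho_0=\mathbb P(|g|>\sqrt{2\ln2})\approx0.239$, the following hold with probability tending to one. If $\rho<\rho_0$, binomial weights give joint recovery at every sufficiently long horizon. If $\rho>\rho_0$, no time weights give joint recovery at any horizon.*

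*Proof.* Almost surely $(A,C)$ is observable, $C\Psi$ is invertible, $\mathcal V=\ker C$, and

$$F=\big(I-\Psi(C\Psi)^{-1}C\big)A\big|_{\ker C}.$$

Given $\Psi$ and $C$, the map $A\mapsto F$ is a linear surjection onto the operators on $\ker C$, so $F$ has a density. Almost surely its eigenvalues are simple and only conjugate eigenvalues share a modulus. There are thus between $1$ and $n$ nonzero spaces $\mathcal U_r$, each of dimension at most $2$.

Replace $\Psi$ by $\Psi O$, where $O$ is an independent Haar orthogonal matrix. This preserves the law of the system and sends $\mathcal U_r$ to $O^\top\mathcal U_r$. On the unit sphere, the functions $m^{-1/2}\|\cdot\|_1$ and $m^{-1/2}\|\cdot\|_\Delta$ are $1$-Lipschitz. By the law of large numbers, their means tend respectively to

$$\mathbb E|g|\qquad\text{and}\qquad\mathbb E\big[|g|;\,|g|>t\big]=e^{-t^2/2}\,\mathbb E|g| .$$

By concentration on the sphere, each deviates from its mean by more than $\delta$ with probability at most $2e^{-c\delta^2m}$, for an absolute constant $c>0$.

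Fix a small $\delta$ and take a union bound over $\delta$-nets of the unit spheres of the $\mathcal U_r$, which have $O(n/\delta)$ points in total. With probability tending to one, every nonzero $u$ in every rotated $\mathcal U_r$ satisfies $\|u\|_\Delta/\|u\|_1=e^{-t^2/2}+O(\delta)$.

By Proposition 4, the same estimate holds for the ratio of every zero ensemble. At least one ensemble exists, by the proof of Proposition 2. Theorem 2 completes the proof. ∎

The constant $\rho_0$ is the one found by Dwork, McSherry and Talwar [10] for static $\ell_1$ decoding with a low-dimensional Gaussian code. It appears here, even for $n\gg m$, because binomial weights separate zeros of different moduli.

## VI. CONCLUSIONS AND FUTURE WORK

Zero directions give a necessary condition for $\ell_1$ recovery of the state and a sparse input, but no guarantee for the unweighted program. With binomial time weights, which require no knowledge of the system, they determine the limiting nullspace constant up to a factor of optimal order $\dim\ker C$. Zero ensembles determine it exactly.

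The best factor in Theorem 3 lies between $d$ and $(1+2\sqrt d)^2$, and its value remains open. Proposition 6 shows that a bound on the required horizon must involve the conditioning of the system, and finding such a bound would help in designing tapers for noisy data. It would also be useful to extend Corollary 1 to $p<m$, where zero directions exist at every frequency.
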